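# On Cancelling Attribute Noise with More Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Decatur and Gennaro that statistical query algorithms of restricted view can be simulated under random attribute noise of known rate. The learner corrupts each noisy example a second time, evaluates the query, and attaches a sign according to the parity of its own flips. Its flips are interchangeable with those of the oracle, so the outcomes in which the query sees a wrong bit cancel in pairs. The estimator is known from quantum error mitigation. The simplification lies in the analysis, which needs no inverse matrix, no expansion of the query and no norm bound. The same proof covers distinct noise rates and simultaneous classification noise. We also show that the accuracy to which the noise rate must be known need only be inverse linear, rather than exponentially small, in the view.

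## 1 Introduction

This paper concerns Valiant's PAC model [12], in which a learner must approximate an unknown Boolean function from random labelled examples. In the *attribute noise* variant, due to Shackelford and Volper [9] and to Sloan [10], each bit of each instance is flipped independently with probability $\nu<1/2$ before the learner sees it. The hypothesis is still judged on clean data. Shackelford and Volper learned $k$-DNF in this model when $\nu$ is known, and Goldman and Sloan [5] learned conjunctions when it is not.

Decatur and Gennaro [4] found a general sufficient condition in terms of the statistical query (SQ) model of Kearns [7]. Their main theorem says that an SQ algorithm whose queries each depend on at most $w$ attributes tolerates attribute noise, at a cost polynomial in $(1-2\nu)^{-w}$ and $2^w$. Their proof replaces a query by $2^w$ shifted queries, whose clean and noisy values are related by a $2^w\times2^w$ matrix. It then gives a formula for the inverse, verifies the formula by induction, and computes the norm of the inverse to control the sampling error.

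Other work offers shorter ways to carry out this inversion. One can expand the query in parities, rescale each parity by the factor lost to noise, and bound the resulting sum. Bshouty, Jackson and Tamon [2] use such rescaling under the uniform distribution. One can apply the inverse to the query instead of the distribution, as in the method of unbiased estimators (see van Rooyen and Williamson [13]). Closest to the present paper is the work of Bravyi, Sheldon, Kandala, McKay and Gambetta [1] on quantum readout errors. Following Temme, Bravyi and Gambetta [11], they write the inverse as a signed combination of stochastic matrices, compute the total weight of the combination, and sample from it. For symmetric bit flips, this method produces the estimator used below. We claim no novelty for that estimator, or for the fact that it avoids a sum of $2^w$ terms.

Each of these routes constructs an inverse of the noise and then bounds its size. Our proof has neither step. The quantity we average takes values in $\{-1,0,1\}$, and we find its mean by exchanging two bits. Apart from the choice of sample size, the only calculation is that a sign which is negative with probability $\nu$ has mean $1-2\nu$.

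The ingredients have precedents. Cook and Stefanski [3] add simulated noise in order to correct for real noise. Moran, Schmidt, Zhong and Coady [8] use the symmetry between real and simulated noise to compute a conditional mean in image denoising. We combine that symmetry with a sign-reversing involution, a standard device in combinatorics.

Section 2 fixes the models, and Section 3 contains the proof. Section 4 adds classification noise, and Section 5 treats algorithms of unrestricted view.

## 2 Learning Models

### 2.1 PAC Learning with Noise

A target $f$ from a known class $\mathcal F$ and a distribution $D$ on $\{0,1\}^n$ are hidden from the learner. A *clean example* is a pair $\langle x,l\rangle$ with $x$ drawn from $D$ and $l=f(x)$. The attribute noise oracle draws a clean example and returns $\langle x\oplus e,l\rangle$. The bits of $e$ are independent of each other and of $x$, and each equals 1 with probability $\nu$. Under *classification noise* of rate $\eta<1/2$, the label is also flipped independently with probability $\eta$.

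Given $\epsilon$ and $\delta$, the learner must output, with probability at least $1-\delta$, a hypothesis $h$ with $\Pr_D[h(x)\ne f(x)]\le\epsilon$. We call $n$, $1/\epsilon$ and $1/\delta$ the *standard parameters*.

### 2.2 Statistical Queries and View

An SQ algorithm has the same goal but receives no examples. It submits queries $[\chi,\tau]$, where $\chi:\{0,1\}^n\times\{0,1\}\to\{0,1\}$ and $0<\tau\le1$. A *legal* answer is any number within $\tau$ of
$$P_\chi=\mathbf E_{x\sim D}[\chi(x,f(x))].$$
The algorithm must meet its goal however the legal answers are chosen. We say that $\mathcal F$ is *SQ learnable* if it has such an algorithm for which the running time, each $1/\tau$, and the time to evaluate each $\chi$ are polynomial in the standard parameters. We write $T$ for this polynomial bound when the confidence parameter is $\delta/2$.

The algorithm has *view* $w$ if each of its queries depends only on the label and on a set $S$ of at most $w$ attributes. As in [4], we take $S$ to be available with the query and treat arithmetic as exact. We also let the learner toss coins of bias $\nu$. The Appendix shows how to find $S$ if it is not supplied, and how to use fair coins instead.

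The one outside result we use is Hoeffding's inequality [6]: the average of $m$ independent copies of a random variable in $[-1,1]$ differs from its mean by more than $t$ with probability at most $2\exp(-mt^2/2)$.

## 3 Learning with Attribute Noise

**Theorem 1 (Decatur and Gennaro [4])** *Let $\mathcal F$ be SQ learnable with view $w$. Then a learner given the attribute noise rate $\nu<1/2$ can PAC learn $\mathcal F$ from noisy examples, in time polynomial in $(1-2\nu)^{-w}$, $2^w$ and the standard parameters.*

**Note:** Constant view therefore suffices for rates arbitrarily close to $1/2$, and logarithmic view suffices for every fixed rate. We need the factor $2^w$ only if the sets $S$ have to be found.

**Proof:** Consider a query $[\chi,\tau]$ with viewed set $S$. Draw a noisy example $\langle x\oplus e,l\rangle$, and independently generate a vector $r$ with the same distribution as $e$. Compute
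$$\sigma=\prod_{i\in S}(-1)^{r_i}\qquad\text{and}\qquad Z=\sigma\cdot\chi(x\oplus e\oplus r,\,l).$$
Let $\gamma=\mathbf E[\sigma]=(1-2\nu)^{|S|}$. We claim that
$$\mathbf E[Z]=\mathbf E[\sigma\cdot\chi(x,l)]=\gamma P_\chi. \tag{1}$$

The second equality holds because $r$ is independent of the clean example. For the first, fix $\langle x,l\rangle$ and consider the difference
$$\sigma\cdot\big(\chi(x\oplus e\oplus r,\,l)-\chi(x,l)\big).$$
If $e$ and $r$ agree on $S$, it is zero. Otherwise, exchange $e_i$ and $r_i$ at the first $i\in S$ where they differ. This preserves $e\oplus r$ and the probability of $(e,r)$, and it reverses $\sigma$. A second exchange restores $(e,r)$. These outcomes therefore cancel in pairs, which proves (1).

To answer the query, average
$$m=\left\lceil \frac{2}{\gamma^2\tau^2}\ln\frac{4T}{\delta}\right\rceil$$
fresh copies of $Z$ and divide by $\gamma$. Since $|Z|\le1$, Hoeffding's inequality with $t=\gamma\tau$ shows that the answer is illegal with probability at most $\delta/(2T)$, whatever the earlier answers were.

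Run the SQ algorithm with confidence parameter $\delta/2$ on these answers, stopping it if it exceeds its bounds. Except with probability $\delta/2$, the run coincides with one in which every illegal answer is replaced by $P_\chi$. That run fails with probability at most $\delta/2$. Finally, there are at most $T$ queries, each with $1/\tau\le T$ and $\gamma\ge(1-2\nu)^w$, which gives the time bound. $\square$

The exchange takes place within one coordinate, so different attributes may have different rates. We draw $r_i$ at the rate $\nu_i$ of attribute $i$, and the only change is that $\gamma=\prod_{i\in S}(1-2\nu_i)$.

**Corollary 2** *Theorem 1 holds for distinct known rates $\nu_i<1/2$, with $(1-2\nu)^{-w}$ replaced by $\max_{|S|\le w}\prod_{i\in S}(1-2\nu_i)^{-1}$.*

The simulation also works when it is run with estimates of the rates. The following theorem is proved in the Appendix.

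**Theorem 3** *Suppose the learner is given, in place of the rates $\nu_i$, estimates $\hat\nu_i\ge0$ such that every query $[\chi,\tau]$ and its viewed set $S$ satisfy*
$$\sum_{i\in S}\frac{|\nu_i-\hat\nu_i|}{1-2\nu_i}\le\frac\tau6. \tag{2}$$
*Then Corollary 2 still holds, with at most nine times as many examples per query.*

For a single rate, it is thus enough that $|\nu-\hat\nu|\le\tau(1-2\nu)/(6w)$, where $\tau$ is the smallest tolerance used. The corresponding requirement in [4, Theorem 3] is $|\nu-\hat\nu|=O(\tau(1/2-\nu)^{2w}/w)$.

## 4 Adding Classification Noise

Decatur and Gennaro remove classification noise in a separate stage, by solving a second linear system. In our proof the label is just one more bit.

**Theorem 4** *Corollary 2 holds under simultaneous classification noise of known rate $\eta<1/2$, in time that is also polynomial in $(1-2\eta)^{-1}$. Estimates of all the rates suffice if (2) holds with $|\eta-\hat\eta|/(1-2\eta)$ added to its left side.*

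**Proof:** Regard the label as coordinate 0 of the example, with noise rate $\nu_0=\eta$, and add 0 to every set $S$. The proofs of Theorems 1 and 3 assume nothing about the joint distribution of the clean bits, so they apply to these vectors of length $n+1$. The constant $\gamma$ gains the factor $1-2\eta$. $\square$

## 5 Classes with Unrestricted View SQ Algorithms

The proof of Theorem 1 requires only that $S$ contain the attributes on which $\chi$ depends, and it evaluates $\chi$ once per example. At low noise rates we can therefore drop the restriction on the view. This is the counterpart for learning of the $\exp(O(\nu n))$ overhead obtained in [1].

**Corollary 5** *Fix $c>0$. Every SQ learnable class over $\{0,1\}^n$ is PAC learnable in polynomial time under attribute noise of known rate $\nu\le\min\{1/4,\,c\ln n/n\}$.*

**Proof:** Take $S=\{1,\dots,n\}$ for every query. Since $1-2\nu\ge\exp(-4\nu)$ for $0\le\nu\le1/4$, we have $\gamma\ge n^{-4c}$. $\square$

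## Appendix

**Finding the View and Tossing the Coins:** Suppose $\chi$ is given only as a procedure. For each attribute $i$, generate $\lceil2^w\ln(nT/\delta)\rceil$ uniformly random pairs $\langle x,l\rangle$, and put $i$ in $S$ if flipping $x_i$ ever changes $\chi$. No irrelevant attribute is included. A relevant one is revealed by at least two of the at most $2^{w+1}$ settings of the viewed bits and the label, so it is missed with probability at most $\delta/(nT)$. Hence all the sets $S$ are correct except with probability $\delta$.

A coin of bias $\nu$ records whether a uniform number in $[0,1]$ is less than $\nu$. Comparing $b$ fair bits with the first $b$ binary digits of $\nu$ decides this except with probability $2^{-b}$. If $N$ bounds the number of tosses, then $b=\lceil\log_2(N/\delta)\rceil$ decides all of them except with probability $\delta$.

Both procedures respect the time bound of Theorem 1. Starting with $\delta/3$ in place of $\delta$ absorbs their failure probabilities.

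**Proof of Theorem 3:** Form $Z$ as before, drawing each $r_i$ for $i\in S$ at rate $\hat\nu_i$. The other bits of $r$ do not affect $Z$. For $i\in S$ put
$$a_i=\frac{|\nu_i-\hat\nu_i|}{1-2\nu_i},\qquad d_i=\frac{\nu_i-\hat\nu_i}{1-2\hat\nu_i}.$$
By (2), $\sum_i a_i\le\tau/6\le1/6$, so
$$1-2\hat\nu_i\ge(1-2a_i)(1-2\nu_i)\ge\tfrac23(1-2\nu_i)>0.$$
Consequently
$$\hat\gamma:=\prod_{i\in S}(1-2\hat\nu_i)\ge\Big(1-2\sum_{i\in S} a_i\Big)\gamma\ge\tfrac23\gamma
\qquad\text{and}\qquad
\Delta:=\sum_{i\in S}|d_i|\le\frac\tau4 .$$

The event $e_i\ne r_i$ contributes
$$\nu_i(1-\hat\nu_i)-(1-\nu_i)\hat\nu_i=(1-2\hat\nu_i)\,d_i$$
to $\mathbf E[(-1)^{r_i}]=1-2\hat\nu_i$. The event $e_i=r_i$ therefore contributes $(1-2\hat\nu_i)(1-d_i)$.

For $U\subseteq S$, let $g(U)$ be the probability that a clean example satisfies $\chi$ after its bits in $U$ are flipped. Split the expectation of $Z$ according to the set $U\subseteq S$ on which $e$ and $r$ differ. By independence,
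$$\frac{\mathbf E[Z]}{\hat\gamma}=\sum_{U\subseteq S}W(U)\,g(U),\qquad\text{where}\quad W(U)=\prod_{i\in U}d_i\prod_{i\in S\setminus U}(1-d_i).$$
The weights $W(U)$ sum to 1, the values $g(U)$ lie in $[0,1]$, and $g(\emptyset)=P_\chi$. Thus
$$\left|\frac{\mathbf E[Z]}{\hat\gamma}-P_\chi\right|
\le\sum_{U\ne\emptyset}|W(U)|
\le\sum_{i\in S}|d_i|\prod_{j\in S\setminus\{i\}}(1+2|d_j|)
\le\Delta\exp(2\Delta)\le\frac\tau2 .$$

Now average $\lceil8(\hat\gamma\tau)^{-2}\ln(4T/\delta)\rceil\le9m$ copies of $Z$ and divide by $\hat\gamma$. By Hoeffding's inequality, the result is within $\tau/2$ of $\mathbf E[Z]/\hat\gamma$, and hence legal, except with probability $\delta/(2T)$. The last paragraph of the proof of Theorem 1 completes the argument. $\square$
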